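\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ST}{^{\mathsf T}}
\newcommand{\E}{\mathrm E}
\newcommand{\cT}{\mathcal T}
\newcommand{\sh}{\mathsf h}
\newcommand{\sH}{\mathsf H}
\newcommand{\sJ}{\mathsf J}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{center}
{\bf\Large One-Round Efficient Estimator for Generalized Linear Models with Nearly Linear Dimension, Any Number of Clients and Optimal Communication}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A generalized linear model with $n$ observations and $p$ covariates is to be fitted from data held by $K$ clients. Zhou et al.\ (2020) attain the Fisher information bound with two rounds of communication when $p=o(\sqrt n)$, $K=O(\sqrt{n/p})$, and the local designs are balanced and well conditioned. We attain it with one round, for every $K$ and every allocation of the rows, and for $p=o(n^{1-1/r})$ when the link has $r$ continuous derivatives. For the logit, probit and log links this covers $p\le n^{1-\epsilon}$ for any fixed $\epsilon>0$. When $p\ge\log n$, each client sends $O(p^2\log n)$ bits in expectation, which is the size of one information matrix. We prove that this order, including the logarithm, is necessary for one-round protocols in the linear and probit models throughout the range $2\le K\le n^{1-\epsilon}/p$.
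\end{abstract}

\section{Introduction}\label{sec1}
When a regression data set is spread over many machines, the simplest protocol lets each client send one message to a server. For least squares this loses nothing, because a Gram matrix and a vector are sufficient. The likelihood of a generalized linear model (GLM) usually has no summary of this size. Clients therefore send local estimators or local approximations of the likelihood, and the biases of these do not average out.

This is why the standard one-round methods restrict the number $K$ of clients. Examples are averaging (Zhang et al., 2013) and the aggregated estimating equation estimator of Lin and Xi (2011), whose efficiency Zhou et al.\ (2020) prove for $K=o(\sqrt n/p)$. ReBoot (Wang, Zhu and He, 2024) lowers the bias to order $(Kp/n)^2$, up to logarithms, for identically distributed data with at least order $p^2$ rows per client. Polynomial approximations of the likelihood (Huggins et al., 2017; Montagnani et al., 2026) lower it by transmitting higher-order tensors. The alternative is interaction, either in two rounds (Huang and Huo, 2019; Wang et al., 2020) or in more (Jordan et al., 2019; Fan et al., 2023). The closest result is the main theorem of Zhou et al.\ (2020), obtained by combining their Theorems 2 and 4. It concerns fixed designs, uses two rounds and one $p\times p$ matrix per client, and gives efficiency of every linear contrast if $p=o(\sqrt n)$ and $K=O(\sqrt{n/p})$. The local sample sizes must be comparable and each local design must be well conditioned.

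The condition $p=o(\sqrt n)$ has a separate cause: beyond it, even the pooled maximum likelihood estimator can have a non-negligible bias (Portnoy, 1988). For pooled, identically distributed data, Lin et al.\ (2024) reach $p$ close to $n^{2/3}$ by the jackknife. Higher-order corrections for smooth functionals are developed by Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026). Sur and Cand\`es (2019) treat logistic regression with Gaussian covariates and $p$ proportional to $n$. These methods have access to all the data.

This paper makes three contributions.

First, we construct a single message from which the server can estimate the pooled score, without bias, at parameter values that it chooses afterwards. This gives a $\sqrt{n/p}$-consistent one-round estimator for all $K$ and all $p\le n$ (Theorem~\ref{thm1}). No condition is placed on the local designs. In particular, it may happen that no client can identify the parameter.

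Second, we obtain from such messages an asymptotically efficient estimator, with confidence intervals, when $p=o(n^{1-1/r})$ and the link has $r$ continuous derivatives (Theorem~\ref{thm2}). The case $r=2$ already saves one round and removes every condition on the clients from the theorem of Zhou et al.\ (2020). Larger $r$ also passes its dimension barrier. For $p\ge\log n$ the expected message length is $O(p^2\log n)$ bits.

Third, we show that $Kp^2\log n$ bits in total are needed, up to a constant, even for $\sqrt{n/p}$-consistency (Theorem~\ref{thm3}). For comparison, Duchi et al.\ (2014) give a statistical lower bound of order $Kp/\log K$. Bounds quadratic in $p$ are known for worst-case optimization problems (Arjevani and Shamir, 2015; Vempala et al., 2020).

Several ingredients are borrowed. Subsampling around a control variate is the difference estimator of survey sampling, used for gradients by Johnson and Zhang (2013) and for likelihoods by Bardenet et al.\ (2017). Random rounding with a variable-length code follows Alistarh et al.\ (2017). Removing bias through a random level of precision follows Rhee and Glynn (2015), and was applied to gradient compression by Zukerman et al.\ (2025). Our deletion of rows with high leverage is related to Dunagan and Vempala (2004). Replacing the powers in an expansion by products of independent estimators is the device of Koltchinskii and Li (2023). Lower bounds through the Fisher information of a message appear in Barnes et al.\ (2020). The work here is to make the sampling error negligible in every direction for arbitrary local designs, to carry out the bias correction on the messages alone, and to obtain the logarithm in the lower bound.

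Section~\ref{sec2} fixes notation. Section~\ref{sec3} describes the protocol and states the theorems, and Section~\ref{sec4} discusses their limits. All proofs are in the Appendix.

\section{Notations}\label{sec2}
The rows $z_1,\dots,z_n\in\mathbb R^p$ are nonrandom, and $p$ and $K$ may depend on $n$. The responses $y_i$ are independent and follow a GLM with true parameter $\beta_0$, inverse link $h$ and known variance function $v$:
\[
\eta_i=z_i\ST\beta_0,\qquad \E y_i=h(\eta_i),\qquad \mathrm{Var}(y_i)=v(\eta_i),\qquad e_i=y_i-h(\eta_i).
\]
Put $a_*=h'/v$ and $w=a_*h'$. The score and the Fisher information at $\beta_0$ are
\[
S_0=\sum_{i=1}^n z_i\,a_*(\eta_i)e_i,\qquad F_0=\sum_{i=1}^n w(\eta_i)z_iz_i\ST .
\]

The rows are divided among $K\le n$ clients in any way that does not depend on the responses. In a \emph{one-round protocol}, each client sends the server one binary string from a prefix-free code. The string depends on that client's data and on private or public randomness. The server does not know the design.

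We write
\[
L=\log n,\qquad \tau=\sqrt{p/n},\qquad \|x\|_G^2=x\ST Gx .
\]
The symbol $\|\cdot\|$ is the Euclidean or the operator norm, and $\alpha$ always denotes a nonrandom unit vector. The constants $c,C>0$ depend only on the model and on the constants in the assumptions below.

\section{Asymptotically efficient distributed estimation}\label{sec3}
\subsection{Assumptions}
All assumptions concern the pooled data.

\begin{assumption}\label{A1}
$C_0^{-1}I\preceq n^{-1}\sum_i z_iz_i\ST\preceq C_0I$ and $\max_i\|z_i\|^2\le C_0p$.
\end{assumption}
\begin{assumption}\label{A2}
$\sum_i\min\{(\alpha\ST z_i)^4,\ (n/p)(\alpha\ST z_i)^2\}\le C_0n$ for every $\alpha$.
\end{assumption}
\begin{assumption}\label{A3}
There are fixed compact intervals $\cT_0\subset\operatorname{int}\cT$ such that $\eta_i\in\cT_0$ for all $i$. Moreover, $\E\exp(|y_i|/C_0)\le2$.
\end{assumption}
\begin{assumption}\label{A4}
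For a fixed integer $r\ge2$, $h$ has $r$ continuous derivatives on $\cT$, with $h'>0$. The function $v$ is positive and Lipschitz on $\cT$.
\end{assumption}

The intervals and constants are taken as known. Let $\Pi_0$ and $\Pi$ be the projections onto $\cT_0$ and $\cT$. Outside $\cT$ we continue $h$ by its tangent lines. Then $h'$ is Lipschitz on $\mathbb R$ and $c\le h'\le C$. A decreasing link is handled by changing the sign of the responses.

\begin{remark}
Assumption~\ref{A1} is made by Zhou et al.\ (2020). They also require $\sum_i(\alpha\ST z_i)^4=O(n)$, which forces $p=O(\sqrt n)$, as one sees by taking $\alpha$ parallel to the longest row. Assumption~\ref{A2} is implied by theirs. It holds with high probability for independent sub-Gaussian rows in all diverging dimensions $p\le n$ (Lemma~\ref{lem8}). The bound on the $\eta_i$ is an explicit version of the uniform bounds used in their Remark~1. Given that bound, the exponential moment is automatic in an exponential family, for a suitable $C_0$. The smoothness they assume covers the case $r=2$.
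\end{remark}

\subsection{The message and an initial estimator}\label{sec32}
A client with $m$ rows can estimate its own linear predictors with mean squared error about $p/m$, whether or not it can identify $\beta_0$. It sends its score at these estimates, which we call anchors. The rest of its score near $\beta_0$ is a sum of $m$ terms of size about $\sqrt{p/m}$. Estimating this sum from $N$ sampled rows should add a variance of about $mp/N$ in each direction, while the responses contribute about $m$. So $N\gg p$ rows should suffice for every $m$. The following construction makes this hold for all local designs.

\paragraph{Anchors.} The client numbers its rows $1,\dots,m$ by repeatedly removing a row of largest leverage. That is,
\[
G^{[t]}=I+\sum_{i\ge t}z_iz_i\ST,\qquad
\ell_t:=z_t\ST(G^{[t]})^{-1}z_t=\max_{i\ge t}z_i\ST(G^{[t]})^{-1}z_i .
\]
Let $b^{[t]}$ solve $\sum_{i\ge t}z_i\{y_i-h(z_i\ST b)\}=b$. It exists and is unique, since it minimizes a strongly convex function. For $2^j\le m$, let $t_j$ minimize $\ell_t$ over $1\le t\le2^j$. The anchors and the sampling probabilities are
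\[
\hat\eta_i=\Pi_0(z_i\ST b^{[t_j]})\quad(2^j\le i<2^{j+1}),\qquad
q_i=i^{-2/3}\Big/\sum_{t=1}^m t^{-2/3}.
\]

\paragraph{Header.} The client sends $m$ and the following quantities, with entries rounded to the nearest multiple of $n^{-3}$:
\[
G:=G^{[1]},\quad b^{[1]},\quad \sum_i w(\hat\eta_i)z_iz_i\ST,\quad
\sum_i z_i\,a(\hat\eta_i)\{y_i-h(\hat\eta_i)\}\ \text{ for } a\in\{1,\,1/h',\,a_*\}.
\]
Call the first two rounded quantities $A$ and $b$. Then $G/2\preceq A\preceq2G$. By a fixed rule, client and server compute from the spectral decomposition of $A$ a matrix $\Omega$ with mutually orthogonal columns and $\Omega\Omega\ST=A/m$.

\paragraph{Records.} A \emph{copy of row $i$ at level $l\ge0$} is formed as follows. The coordinates of $\Omega^{-1}z_i$ are rounded, independently and without bias, to neighbouring multiples of $2^{-l}$. Multiplying the result by $\Omega$ gives a vector $z^{(l)}$. The numbers $y_i$, $\hat\eta_i$ and $z_i\ST b$ are rounded to the nearest multiples $y^{(l)}$, $\hat\eta^{(l)}$ and $o^{(l)}$ of $2^{-l}/n$.

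To form a \emph{record}, the client draws $i$ with probability $q_i$ and, independently, $l$ with probability $2^{-l-1}$. It sends $i$, $l$, and copies of row $i$ at levels $l$ and $l-1$. The second copy is omitted if $l=0$. The message consists of the header and
\[
N=Tp\ \text{ independent records},\qquad T=\lceil C_1L\rceil,
\]
where $C_1$ is a large constant. The message is a list of integers, and an integer $j$ is written in a prefix-free code with $O(\log(2+|j|))$ bits.

\paragraph{Sketches.} Let $f(\mathbf t,y)=f_0(\mathbf t)+yf_1(\mathbf t)$ for $\mathbf t\in\mathbb R^J$, where $J$ is fixed, $f_0$ and $f_1$ are Lipschitz, and $f_1$ is bounded. For query points $\beta_1,\dots,\beta_J$, define
\[
D_i=f(z_i\ST\beta_1,\dots,z_i\ST\beta_J,y_i)-f(\hat\eta_i,\dots,\hat\eta_i,y_i).
\]
From a copy the server computes $D^{(l)}$ by the same formula, with $o^{(l)}+(\beta_j-b)\ST z^{(l)}$, $\hat\eta^{(l)}$ and $y^{(l)}$ in place of $z_i\ST\beta_j$, $\hat\eta_i$ and $y_i$. The \emph{value} of a record is
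\begin{equation}\label{value}
X=2^{l+1}q_i^{-1}\big(z^{(l)}D^{(l)}-z^{(l-1)}D^{(l-1)}\big),
\end{equation}
where the second term is zero if $l=0$.

For every $f$ used below, the header contains $\sum_i z_if(\hat\eta_i,\dots,\hat\eta_i,y_i)$. Add to it the average value of a batch of records, and sum over the clients. We call the result the \emph{sketch} of $\sum_i z_if(z_i\ST\beta_1,\dots,z_i\ST\beta_J,y_i)$. The sketch of the matrix $\sum_i z_iz_i\ST w(\Pi(z_i\ST\beta_1))$ is defined in the same way, with $zz\ST$ in place of $z$ in \eqref{value}.

For the \emph{initial estimator}, the server divides each client's records into $T$ batches of size $p$. Let $\tilde Q_t(\beta)$ be the sketch of $\sum_i z_i\{y_i-h(z_i\ST\beta)\}$ from batch $t$, and put
\begin{equation}\label{init}
\beta^{(0)}=0,\qquad \beta^{(t)}=\beta^{(t-1)}+\frac\gamma n\tilde Q_t(\beta^{(t-1)}),\qquad \bar\beta=\beta^{(T)} .
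\end{equation}

\begin{theorem}\label{thm1}
Suppose Assumptions \ref{A1}, \ref{A3} and \ref{A4} hold. Let $\gamma>0$ be a sufficiently small constant and $C_1$ a sufficiently large one. For every $p\le n$, every $K$ and every allocation:
\begin{itemize}
\item[(i)] each message has expected length at most $Cp(p+\log n)\log n$ bits;
\item[(ii)] $\E\|\bar\beta-\beta_0\|^2\le Cp/n$.
\end{itemize}
\end{theorem}

Theorem 4 of Zhou et al.\ (2020) gives this rate for $K=O(\sqrt{n/p})$ under their conditions on the local designs.

\subsection{One-round efficient estimator}
A Fisher-scoring step from $\bar\beta$ can leave an error of order $p/n$. To remove it we correct the fitted mean. For $s\in\cT^r$ and $t\in\cT^{r-1}$, let
\begin{equation}\label{hhat}
\hat h(s,t)=\sum_{k=0}^{r-1}h[s_1,\dots,s_{k+1}]\prod_{j=1}^k(t_j-s_j),
\end{equation}
where $h[\cdots]$ is a divided difference. This is Newton's interpolation polynomial, with a separate variable in each factor. Given estimators $\beta_1,\dots,\beta_{2r-1}$, put
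\[
t_{ij}=\Pi(z_i\ST\beta_j)\quad(j\le r-1),\qquad s_{ij}=\Pi(z_i\ST\beta_{r-1+j})\quad(j\le r).
\]
For $a\in\{1/h',a_*\}$, let $\tilde S_a$ be the sketch, from all $N$ records, of
\begin{equation}\label{cscore}
\sum_i z_i\,a(s_{i1})\{y_i-\hat h(s_i,t_i)\}.
\end{equation}

The $2r-1$ inputs must be independent, so the data are split into folds. Take the complete rooted tree of depth $r$ in which each internal node has $2r-1$ children. Add two further \emph{positions} to its nodes. The number of positions, $\nu=2+\sum_{j=0}^r(2r-1)^j$, does not depend on $n$. In Algorithm~\ref{alg1} the inverse of a singular matrix is read as zero.

\begin{algorithm}[ht]
\caption{One-round efficient distributed estimation}\label{alg1}
\begin{algorithmic}[1]
\STATE Each client assigns its rows independently and uniformly to $\nu$ folds. For each fold it sends the message of Section~\ref{sec32}, or only $m=0$ if it has no row there. This ends the communication.
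\STATE The server assigns one fold to each position. At each leaf it computes \eqref{init} from the fold of that leaf.
\STATE At each internal node other than the root, let $\beta_1,\dots,\beta_{2r-1}$ be the estimators at the children. Using the fold of the node, compute
\[\beta_1+M^{-1}\tilde S_{1/h'},\qquad M=\textstyle\sum_{\text{clients}}(A-I).\]
\STATE Compute \eqref{init} from the first further fold and call it $\bar\beta$. From the second, compute the sketch $\tilde F$ of $\sum_i z_iz_i\ST w(\Pi(z_i\ST\bar\beta))$ with all $N$ records.
\STATE At the root, using its children and its fold, compute $\beta_1+\tilde F^{-1}\tilde S_{a_*}$.
\STATE Run steps 2--5 for the $\nu$ cyclic shifts of the assignment. Return the average $\tilde\beta$ of the results of step 5, and $\hat F=\nu\tilde F$ from the first run.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm2}
Suppose Assumptions \ref{A1}--\ref{A4} hold and $p=o(n^{1-1/r})$. Let $\gamma$ be a sufficiently small constant and $C_1$ a sufficiently large one. For every sequence of numbers of clients, allocations and unit vectors $\alpha$:
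\begin{itemize}
\item[(i)] each client sends at most $Cp(p+\log n)\log n$ bits in expectation;
\item[(ii)] $\alpha\ST F_0^{1/2}(\tilde\beta-\beta_0)=\alpha\ST F_0^{-1/2}S_0+o_p(1)\to_d N(0,1)$;
\item[(iii)] $\alpha\ST(\tilde\beta-\beta_0)\big/(\alpha\ST\hat F^{-1}\alpha)^{1/2}\to_d N(0,1)$.
\end{itemize}
\end{theorem}

Part (ii) is asymptotic efficiency in the sense of Zhou et al.\ (2020), and the same vector $\tilde\beta$ serves for all contrasts. Since the sequences are arbitrary, the convergence is uniform over all designs, parameters and allocations that satisfy the assumptions. For the identity, logit, probit and log links, any fixed $r$ is allowed.

\subsection{Optimality of the message length}
\begin{theorem}\label{thm3}
Consider the linear model with $N(0,1)$ errors or the probit model. Fix $\epsilon\in(0,1)$, and let $K\ge2$, $n=Km$, $p\ge\log n$ and $m\ge pn^\epsilon$. Let $\mathcal P_n$ consist of the designs and parameters, with $m$ rows per client, that satisfy Assumptions \ref{A1}--\ref{A3} with $\cT_0=[-1,1]$ and a sufficiently large absolute constant $C_0$. Suppose that a one-round protocol with output $\hat\beta$ sends at most $B$ bits in total, in expectation, on every member of $\mathcal P_n$. Then, for $\Lambda\ge1$,
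\[
\inf_{\mathcal P_n}P\Big(\|\hat\beta-\beta_0\|^2\le\frac{\Lambda p}n\Big)
\le\frac{C\Lambda}{\epsilon\log n}\Big(1+\frac B{Kp^2}\Big)+o(1).
\]
\end{theorem}

Thus $B=o(Kp^2\log n)$ excludes uniform $\sqrt{n/p}$-consistency. It also excludes conclusion (ii) of Theorem~\ref{thm2}. Indeed, by the Paley--Zygmund inequality a uniformly random unit vector $x$ satisfies $|x\ST\Delta|\ge\|\Delta\|/(2\sqrt p)$ with probability at least $c$, for every $\Delta$. So tightness of $\sqrt n\,\alpha\ST(\hat\beta-\beta_0)$, uniformly in $\alpha$, implies $\sqrt{n/p}$-consistency. In the setting of Theorem~\ref{thm3}, the one-round cost of efficient estimation is therefore $\Theta(p^2\log n)$ bits per client.

\section{Concluding remarks}\label{sec4}
One message of the size of an information matrix is enough for efficient inference in a GLM, however the rows are stored. For infinitely differentiable links this holds up to dimension $n^{1-\epsilon}$.

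The results are asymptotic, and we report no numerical study. The number of folds grows quickly with $r$, and our bound on the relative variance added by sampling is only of order $(\log n)^{-1/2}$. The records contain rounded rows, so the method gives no privacy. The lower bound uses singular local designs and concerns one round. It does not exclude shorter messages for well-conditioned clients or for interactive protocols. Finally, we do not claim that $p=o(n^{1-1/r})$ is necessary for any particular link.

\section*{Appendix}
Assumptions \ref{A1} and \ref{A3} give $\|\beta_0\|\le C$. For nonrandom $c_i$ and each fixed $u\ge2$, the Marcinkiewicz--Zygmund inequality gives
\begin{equation}\label{MZ}
\Big\|\sum_i c_ie_i\Big\|_{L^u}\le C_u\Big(\sum_i c_i^2\Big)^{1/2}.
\end{equation}
The lemmas about messages use only these facts and the upper bounds in the assumptions. They therefore apply to any fixed subset of the rows, such as a fold, with $n$ still the total sample size. We write $\E_*$ and $P_*$ for expectation and probability over the records, with the data and the query points fixed. A subscript $k$ marks a quantity of client $k$. In a sum over rows $i$, $k$ is the client that holds row $i$.

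\subsection*{A\quad Proofs for the anchors and the records}
\begin{lemma}\label{lem1}
For each client, each $t\le m$ and each fixed $u\ge2$,
\[
\E\|b^{[t]}-\beta_0\|_{G^{[t]}}^u\le C_up^{u/2},\qquad
\E\sum_{i\ge t}\{\Pi_0(z_i\ST b^{[t]})-\eta_i\}^4\le Cp\,\ell_t .
\]
\end{lemma}
\begin{proof}
In this proof sums run over $i\ge t$, and we write $G,b$ for $G^{[t]},b^{[t]}$. The numbering of the rows depends only on the design. Let $\Phi(\beta)=\beta+\sum z_ih(z_i\ST\beta)$. Since $h'\ge c$, we have $(\beta-\beta')\ST\{\Phi(\beta)-\Phi(\beta')\}\ge c\|\beta-\beta'\|_G^2$. Hence
\begin{equation}\label{mono}
\|\beta-\beta'\|_G\le C\|\Phi(\beta)-\Phi(\beta')\|_{G^{-1}} .
\end{equation}
Put $\varepsilon=\Phi(b)-\Phi(\beta_0)=\sum z_ie_i-\beta_0$. By \eqref{MZ}, $\|x\ST\varepsilon\|_{L^u}\le C_u\|x\|_G$ for nonrandom $x$. Apply this to the $p$ columns of $G^{-1/2}$. Minkowski's inequality and \eqref{mono} then give the first claim.

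Let $H=\Phi'(\beta_0)\succeq cG$, $b'=\beta_0+H^{-1}\varepsilon$ and $x_i=z_i\ST H^{-1}\varepsilon$. Then
\[
\E\sum x_i^4\le C\sum\|H^{-1}z_i\|_G^4\le C\sum(z_i\ST G^{-1}z_i)^2\le Cp\,\ell_t .
\]
By Taylor's formula, $\Phi(b')-\Phi(b)=\sum z_iR_i$ with $|R_i|\le Cx_i^2$. Since $\|\sum z_iR_i\|_{G^{-1}}^2\le\sum R_i^2$, inequality \eqref{mono} gives $\sum\{z_i\ST(b-b')\}^2\le C\sum x_i^4$. Finally,
\[
|\Pi_0(z_i\ST b)-\eta_i|\le\min\{C,|z_i\ST(b-b')|\}+|x_i| .
\]
The fourth powers of the left side therefore sum to at most $C\sum x_i^4$.
\end{proof}

Write $\delta_i=\hat\eta_i-\eta_i$ and $\chi=1+\|b-\beta_0\|_G$, where $b$ is the vector in the header. Note that $|\delta_i|\le C$ and
\begin{equation}\label{q}
1/q_i\le3m^{1/3}i^{2/3}\le3m,\qquad q_i\le m^{-1/3}i^{-2/3}.
\end{equation}

\begin{lemma}\label{lem2}
For each client and each fixed $u\ge2$,
\[
\E\chi^u\le C_up^{u/2},\qquad \E\sum_i\delta_i^2/q_i\le Cmp,\qquad \E\sum_i\delta_i^4/q_i^2\le Cmp^2L .
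\]
\end{lemma}
\begin{proof}
The first bound follows from Lemma~\ref{lem1} and $\|b-b^{[1]}\|_G\le C$. Since $\det G^{[t+1]}=(1-\ell_t)\det G^{[t]}$, we have $\sum_t\ell_t\le\log\det G\le CpL$. Thus $\ell_{t_j}\le CpL2^{-j}$. The rows of the block $2^j\le i<2^{j+1}$ all satisfy $i\ge t_j$. By Lemma~\ref{lem1}, the sums of $\E\delta_i^2$ and $\E\delta_i^4$ over this block are at most $Cp$ and $Cp^2L2^{-j}$. By \eqref{q}, the two expectations in the lemma are at most
\[
Cp\,m^{1/3}\sum_{2^j\le m}2^{2j/3}\le Cmp
\quad\text{and}\quad
Cp^2L\,m^{2/3}\sum_{2^j\le m}2^{j/3}\le Cmp^2L.\qedhere
\]
\end{proof}

Let $Y_i\ge1$ be a bound on the Lipschitz constant of $f(\cdot,y_i)$, and put
\[
g=1+\sum_{j\le J}\|\beta_j-b\|_G,\qquad \mu_i(\alpha)=(\alpha\ST z_i)^2+\alpha\ST G\alpha/m .
\]

\begin{lemma}\label{lem3}
The value $X$ of a record satisfies $\E_*X=\sum_i z_iD_i$ and
\begin{equation}\label{recvar}
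\E_*(\alpha\ST X)^2\le C\sum_i\mu_i(\alpha)\big(D_i^2/q_i+Y_i^2g^2\big),
\end{equation}
where the sums run over the client's rows. With $P_*$-probability at least $1-n^{-6}$,
\begin{equation}\label{recmax}
\|X\|\le C\sqrt p\,m\max_i\big(|D_i|+Y_ig\sqrt{L/m}\big).
\end{equation}
For a matrix sketch, $\E_*X=\sum_i z_iz_i\ST D_i$, the bound \eqref{recvar} multiplied by $p$ holds for $\E_*\|X\alpha\|^2$, and \eqref{recmax} holds with a further factor $\sqrt p$.
\end{lemma}
\begin{proof}
For a copy of row $i$ we have $z^{(l)}-z_i=\Omega\varepsilon$, where the coordinates of $\varepsilon$ are independent, centered and bounded by $2^{-l}$. The columns of $\Omega$ are orthogonal, so
\begin{equation}\label{zerr}
\|z^{(l)}-z_i\|^2\le4^{-l}\tr(A)/m\le C4^{-l}p .
\end{equation}
By Hoeffding's lemma, $x\ST(z^{(l)}-z_i)$ is sub-Gaussian with scale $C2^{-l}\|x\|_G/\sqrt m$ for each fixed $x$. The three scalars are in error by at most $2^{-l}/n$. Consequently
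\[
\|\alpha\ST(z^{(l)}-z_i)\|_{L^4}\le C2^{-l}\mu_i(\alpha)^{1/2},\qquad
\|D^{(l)}-D_i\|_{L^4}\le C2^{-l}Y_ig/\sqrt m .
\]
Put $d_i=|D_i|+Y_ig/\sqrt m$. Expanding the product gives
\[
\|\alpha\ST(z^{(l)}D^{(l)}-z_iD_i)\|_{L^2}\le C2^{-l}\mu_i(\alpha)^{1/2}d_i .
\]
The difference in \eqref{value} obeys the same bound, also for $l=0$. So the series for $\E_*X$ converges absolutely and telescopes to $\sum_iz_iD_i$. Moreover,
\[
\E_*(\alpha\ST X)^2\le C\sum_i\sum_{l\ge0}2^{l+1}q_i^{-1}4^{-l}\mu_i(\alpha)d_i^2,
\]
which gives \eqref{recvar} by \eqref{q}.

Given $i$ and $l$, with probability at least $1-n^{-6}$ the errors in $D_i$ of both copies are at most $C2^{-l}Y_ig\sqrt{L/m}$. Together with \eqref{zerr} and \eqref{q}, this gives \eqref{recmax}. The matrix case has one more factor $z^{(l)}$. Its norm is at most $C\sqrt p$ and its error satisfies \eqref{zerr}, so the same argument applies.
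\end{proof}

Let $\xi$ be the sum over the clients of the centered averages of the record values. By Lemma~\ref{lem3}, a sketch equals its target plus $\xi$ plus the rounding error of the headers. That error has norm at most $Kpn^{-3}\le1/n$.

\subsection*{B\quad Proof of Theorem \ref{thm1}}
(i) The header consists of $O(p^2)$ integers, each with expected absolute value at most $n^C$. By Jensen's inequality its expected length is $O(p^2L)$. For the same reason, $i$, $l$ and the scalars of a record cost $O(L)$ bits in expectation.

Put $x_i=1+\|\Omega^{-1}z_i\|^2/p$. Then $\sum_i x_i=m+m\tr\{A^{-1}(G-I)\}/p\le3m$. By concavity of the logarithm, the rounded vectors of a record cost at most $Cp(1+l+\log x_i)$ bits. We have $\E l=1$. By H\"older's inequality and \eqref{q},
\[
\sum_i q_i\log x_i\le4\Big(\sum_i q_i^{4/3}\Big)^{3/4}\Big(\sum_i x_i\Big)^{1/4}
\le4(9m^{-1/3})^{3/4}(3m)^{1/4}\le C .
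\]
So a record costs $O(p+L)$ bits in expectation, and there are $O(pL)$ records.

(ii) Let $\Delta=\beta^{(t-1)}-\beta_0$ and $\Delta^+=\beta^{(t)}-\beta_0$. Here $Y_i\le C$, $|D_i|\le C(|z_i\ST\Delta|+|\delta_i|)$ and $g_k\le\chi_k+C\sqrt n\|\Delta\|$. The sum of $\mu_i(\alpha)$ over an orthonormal basis is at most $Cp$. Batch $t$ has $p$ records per client and, given the data, is independent of $\Delta$. Hence \eqref{recvar} and \eqref{q} give
\[
\E_*\|\xi\|^2\le C(n^2\|\Delta\|^2+V),\qquad V=\sum_i\delta_i^2/q_i+\sum_k m_k\chi_k^2 .
\]
By Lemma~\ref{lem2}, $\E V\le Cnp$.

By the mean value theorem, applied to each row,
\[
\Delta^+=(I-\gamma\bar H)\Delta+\gamma x+\gamma\xi/n .
\]
Here $\bar H$ is symmetric with $cI\preceq\bar H\preceq CI$, and $nx$ is $\sum_iz_ie_i$ plus the rounding error. Thus $\E\|x\|^2\le Cp/n$. For small $\gamma$, convexity of the square gives
\[
\|(I-\gamma\bar H)\Delta+\gamma x\|^2\le(1-c\gamma)\|\Delta\|^2+\gamma\|x\|^2/c .
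\]
Since $\xi$ is conditionally centered,
\[
\E\|\Delta^+\|^2\le(1-c\gamma+C\gamma^2)\E\|\Delta\|^2+C\gamma p/n .
\]
Take $\gamma\le c/(2C)$ and iterate. This gives $\E\|\bar\beta-\beta_0\|^2\le C(1-c\gamma/2)^T+Cp/n$, and the first term is at most $C/n$ for large $C_1$. The proof applies to any subset of the rows whose Gram matrix is at least $cnI$. \qed

\subsection*{C\quad Proof of Theorem \ref{thm2}}
In this part $p\le n^{1-1/r}$ and $n$ is large. For query points $\beta_1,\dots,\beta_J$, write
\[
\Delta_j=\beta_j-\beta_0,\qquad \omega_i=\min\Big\{1,\sum_j|z_i\ST\Delta_j|\Big\}.
\]
We need four lemmas.

\begin{lemma}\label{lem4}
For each $\alpha$ we have $\sum_i\mu_i(\alpha)\le Cn$, and $\mu_i(\alpha)=\mu_i'+\mu_i''$ with nonnegative terms such that $\sum_i(\mu_i')^2\le Cn$ and $\sum_i\mu_i''\le Cp$. If $\max_j\|\Delta_j\|\le\lambda\tau$ with $\lambda\ge1$, then
\[
\sum_i\omega_i^4\le C\lambda^4p^2/n,\qquad \Big\|\sum_i\omega_i^2z_iz_i\ST\Big\|\le C\lambda^2p .
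\]
\end{lemma}
\begin{proof}
The first bound follows from Assumption~\ref{A1} and $K\le n$. Split the numbers $(\alpha\ST z_i)^2$ according to whether they exceed $n/p$. By Assumption~\ref{A2}, the small ones have sum of squares at most $C_0n$, and the large ones have sum at most $C_0p$. Averaging within clients preserves both bounds. Since $\alpha\ST G\alpha/m$ is such an average plus $1/m$, the decomposition follows.

With $\alpha$ parallel to $\Delta_j$, we get $\min\{1,|z_i\ST\Delta_j|\}^4\le2\lambda^4\tau^4(\mu_i')^2+2\lambda^2\tau^2\mu_i''$. Summing over $i$ and $j$ gives the bound on $\sum\omega_i^4$. For any $\alpha$, the Cauchy--Schwarz inequality then gives $\sum\omega_i^2(\alpha\ST z_i)^2\le C(n\sum\omega_i^4)^{1/2}+Cp\le C\lambda^2p$.
\end{proof}

\begin{lemma}\label{lem5}
Let $X_j$ be independent symmetric $d\times d$ matrices with $\|\sum\E X_j^2\|\le\sigma^2$ and $\sum P(\|X_j\|>R)\le\pi\le1$. Then, for $t>0$,
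\[
P\Big(\Big\|\sum(X_j-\E X_j)\Big\|>t+\sigma\Big)\le\pi+2d\Big(\frac{e\sigma^2}{2Rt}\Big)^{t/(2R)} .
\]
\end{lemma}
\begin{proof}
The matrix Bennett inequality (Tropp, 2012, Theorem 6.1) implies the following. If independent centered symmetric matrices have norms at most $R'$, and the sum of their expected squares has norm at most $\sigma^2$, then their sum has norm above $t$ with probability at most $2d\{e\sigma^2/(R't)\}^{t/R'}$. Apply this with $R'=2R$ to the centered versions of $X_j1\{\|X_j\|\le R\}$. The truncation changes the sum with probability at most $\pi$. By the Cauchy--Schwarz inequality, it changes $\alpha\ST(\sum\E X_j)\alpha$ by at most $\sigma\sqrt\pi$.
\end{proof}

\begin{lemma}\label{lem6}
Suppose that $f_0$ is also bounded and that all $N$ records are used. Fix $\kappa'>0$ and take $C_1$ large enough. There is an event $\mathcal E$, determined by the responses, with $P(\mathcal E)\to1$, such that
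\[
\E(\alpha\ST\xi)^2\le Cn/\sqrt L,\qquad
P\big(|\alpha\ST\xi|>\kappa'n/\sqrt p,\ \mathcal E\big)\le n^{-2}
\]
for all $\alpha$ and all nonrandom queries with $\max_j\|\Delta_j\|\le L^{1/4}\tau$. For the matrix sketch, $P(\|\xi\|>2n/\sqrt L)\to0$ uniformly over these queries.
\end{lemma}
\begin{proof}
We can take $Y_i=C(1+|y_i|)$. Then $|D_i|\le CY_i(\omega_i+|\delta_i|)$ and $g_k^2\le C(\chi_k^2+p\sqrt L)$. Put $\psi_i=(\omega_i^2+\delta_i^2)/q_i$, so that $\psi_i\le Cn$. By Lemmas \ref{lem2} and \ref{lem4}, $\E\sum\psi_i^2\le Cnp^2L$.

Let $\sigma_*^2$ be the sum of $\E_*(\alpha\ST X/N)^2$ over all records of all clients. By \eqref{recvar} and Lemma~\ref{lem4},
\begin{equation}\label{sigma}
\sigma_*^2\le\frac CN\Big[\Big(\sum Y_i^4(\mu_i')^2\Big)^{1/2}\Big(\sum\psi_i^2\Big)^{1/2}+n\sum Y_i^2\mu_i''+\sum\mu_i(\alpha)Y_i^2g_k^2\Big].
\end{equation}
By the Cauchy--Schwarz inequality and Lemma~\ref{lem2}, the bracket has expectation at most $Cnp\sqrt L$. Since $N\ge pL$, the first claim follows.

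Define
\[
\mathcal E=\Big\{\max_i|y_i|\le2C_0L,\quad\sum_i\delta_i^4/q_i^2\le np^2L^2,\quad\max_k\chi_k^2\le pn^{1/(4r)}\Big\}.
\]
Assumption~\ref{A3}, Markov's inequality and Lemma~\ref{lem2} with $u=16r$ show that $P(\mathcal E)\to1$. On $\mathcal E$, inequality \eqref{sigma} gives $\sigma_*^2\le\sigma^2:=n^{1+1/(2r)}$ for all $\alpha$. Also $g_k^2L\le n$ for all $k$. So by \eqref{recmax}, each record satisfies
\[
\|X\|/N\le R:=\frac{C_2n}{C_1\sqrt p}
\]
with $P_*$-probability at least $1-n^{-6}$, where $C_2$ does not depend on $C_1$. There are at most $n^3$ records.

Apply Lemma~\ref{lem5} under $P_*$ with $d=1$ and $t=\kappa'n/(2\sqrt p)$. We have $\sigma^2p/n^2\le n^{-1/(2r)}$, and in particular $\sigma\le t$. The probability in the second claim is thus at most
\[
n^{-3}+2\big(Cn^{-1/(2r)}\big)^{\kappa'C_1/(4C_2)} .
\]
This is at most $n^{-2}$ for large $n$ once the exponent is at least $6r$.

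In the matrix case $f$ does not involve $y$, so $Y_i\le C$. Lemma~\ref{lem5} applies on $\mathcal E$ with $d=p$, $\sigma^2=Cn^{2-1/(2r)}$, $R=Cn/L$ and $t=n/\sqrt L$. Its bound is $n^{-3}+2p(CL^{3/2}n^{-1/(2r)})^{c\sqrt L}$, which tends to zero.
\end{proof}

We now fix the folds. Apply Lemma~\ref{lem5} to the matrices $z_iz_i\ST$ and $w(\eta_i)z_iz_i\ST$, multiplied by the indicator that row $i$ is in a given fold. Take $\sigma^2=Cnp$, $R=n/L^2$ and $t=n/L$. With probability tending to one, every fold satisfies
\begin{equation}\label{folds}
\Big\|\sum_{\text{fold}}z_iz_i\ST-\frac1\nu\sum_{i=1}^nz_iz_i\ST\Big\|\le\frac{2n}L,\qquad
\Big\|\sum_{\text{fold}}w(\eta_i)z_iz_i\ST-\frac{F_0}\nu\Big\|\le\frac{2n}L .
\end{equation}
It suffices to prove parts (ii) and (iii) conditionally on an arbitrary sequence of such splits. Different folds, with their responses and records, are then independent.

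Let $\kappa=\operatorname{dist}(\cT_0,\mathbb R\setminus\cT)/\sqrt{C_0}$. For $1\le u\le r$, say that an estimator built from some of the folds \emph{has order $u$} if its error is $\zeta+\rho$, where $\zeta$ is a function of the same folds and, for all $\alpha$,
\begin{equation}\label{order}
\E(\alpha\ST\zeta)^2\le C/n,\qquad P(|\alpha\ST\zeta|>\kappa/\sqrt p)\le Cn^{-2},\qquad \|\rho\|=O_p(\tau^u+1/n).
\end{equation}
The vector $\zeta$ need not be centered. An estimator of any order has error $O_p(\tau)$.

\begin{lemma}\label{lem7}
Let $\beta_1,\dots,\beta_{2r-1}$ have order $u$ and be built from disjoint sets of folds. Compute $\tilde S_a$ on another fold, and put $S_a=\sum z_ia(\eta_i)e_i$ and $F_a=\sum a(\eta_i)h'(\eta_i)z_iz_i\ST$, with sums over that fold. Then
\[
\tilde S_a=S_a-F_a\Delta_1+n\zeta'+n\rho',
\]
where $\zeta'$ is a function of the folds involved and, for all $\alpha$,
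\[
\E(\alpha\ST\zeta')^2\le\frac C{n\sqrt L},\quad
P\Big(|\alpha\ST\zeta'|>\frac{3\kappa'}{\sqrt p}\Big)\le\frac C{n^2},\quad
\|\rho'\|=O_p\Big(\tau^{\min(u+1,r)}+\frac1n\Big).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: expansion of one term.} Newton's interpolation formula states that
\[
h(\eta)=\hat h(s,(\eta,\dots,\eta))+h[s_1,\dots,s_r,\eta]\prod_{j=1}^r(\eta-s_j).
\]
The function $\hat h$ is affine in each $t_j$. Changing these arguments one at a time gives
\[
\hat h(s,t)-\hat h(s,(\eta,\dots,\eta))=\sum_{j=1}^{r-1}c_j\,(t_j-\eta),
\]
where $c_j$ depends only on $s$, $\eta$ and $t_1,\dots,t_{j-1}$. Divided differences of $h$ of order at most $r-1$ are Lipschitz, and those of order $r$ are bounded. So $c_j$ is Lipschitz. When all its arguments equal $\eta$, its value is $h'(\eta)$ for $j=1$ and zero for $j\ge2$. It follows that
\begin{equation}\label{expand}
a(s_{i1})\{y_i-\hat h(s_i,t_i)\}
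=a(s_{i1})e_i-(ah')(\eta_i)(t_{i1}-\eta_i)-\sum_{j=1}^{r-1}\tilde c_{ij}(t_{ij}-\eta_i)+R_i,
\end{equation}
where $\tilde c_{ij}$ does not involve $\beta_j$, and
\[
|\tilde c_{ij}|\le C\omega_i,\qquad |R_i|\le C\prod_{j=r}^{2r-1}\min\{1,|z_i\ST\Delta_j|\}.
\]

\emph{Step 2: terms that are small in norm.} Write $\Delta_j=\zeta_j+\rho_j$ as in \eqref{order}. By a union bound, with probability tending to one, $\eta_i+z_i\ST\zeta_j\in\cT$ for all $i$ and $j$. On this event
\[
|t_{ij}-\eta_i-z_i\ST\zeta_j|\le|z_i\ST\rho_j|,\qquad
|t_{i1}-\eta_i-z_i\ST\Delta_1|\le C\omega_i|z_i\ST\rho_1| .
\]
For the second inequality, the left side is the distance from $z_i\ST\beta_1$ to $\cT$. It is at most $|z_i\ST\rho_1|$, and it vanishes unless $\omega_i\ge c$. Next,
\[
|R_i|\le CP_i+C\omega_i\sum_j|z_i\ST\rho_j|,\qquad P_i=\prod_{j=r}^{2r-1}|z_i\ST\zeta_j| .
\]
Indeed, the first term suffices if $|z_i\ST\rho_j|\le|z_i\ST\zeta_j|$ for all $j\ge r$. Otherwise one factor in the bound for $R_i$ is at most $2|z_i\ST\rho_j|$, and another is at most $\omega_i$.

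Put $B_j=n^{-1}\sum_i\tilde c_{ij}z_iz_i\ST$. By \eqref{expand}, the sum \eqref{cscore} equals
\begin{equation}\label{decomp}
S_a-F_a\Delta_1+\Gamma-n\sum_{j=1}^{r-1}B_j\zeta_j+\sum_iz_iR_i',\qquad
\Gamma=\sum_iz_i\{a(s_{i1})-a(\eta_i)\}e_i,
\end{equation}
where $|R_i'|\le CP_i+C\omega_i\sum_j|z_i\ST\rho_j|$ on the event above. By independence, $\E P_i^2\le C\tau^{2r}$. By Lemma~\ref{lem4}, $\|\sum\omega_i^2z_iz_i\ST\|=O_p(p)$. The Cauchy--Schwarz inequality now gives
\begin{align*}
\frac1n\Big\|\sum_iz_iR_i'\Big\|
&\le\frac C{\sqrt n}\Big(\sum_iP_i^2\Big)^{1/2}+\frac C{\sqrt n}\Big\|\sum_i\omega_i^2z_iz_i\ST\Big\|^{1/2}\sum_j\|\rho_j\|\\
&=O_p(\tau^r+\tau^{u+1}+1/n).
\end{align*}
In the same way, $\|B_j\|=O_p(\tau)$.

\emph{Step 3: terms that are small in each direction.} Let $\mathcal G=\{\max_j\|\Delta_j\|\le L^{1/4}\tau\}$ and define
\[
\zeta'=n^{-1}1_{\mathcal G}1_{\mathcal E}\,\xi+n^{-1}1_{\mathcal G}\,\Gamma-\sum_{j=1}^{r-1}1\{\|B_j\|\le1/L\}B_j\zeta_j .
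\]
Define $\rho'$ by the identity in the lemma. All the indicators equal one with probability tending to one, so Step 2 gives the bound on $\rho'$.

The inputs are independent of the current fold. So Lemma~\ref{lem6} applies conditionally to the first term of $\zeta'$. For the second, \eqref{MZ} and Lemma~\ref{lem4} show that, on $\mathcal G$, each fixed conditional moment norm of $\alpha\ST\Gamma$ is $O(L^{1/4}\sqrt p)$. Hence this term has second moment $O(p\sqrt L/n^2)$ in direction $\alpha$, and it exceeds $\kappa'/\sqrt p$ with probability at most $n^{-2}$. For the third, $B_j$ is independent of $\zeta_j$, so we may apply \eqref{order} in the direction of $B_j\alpha$. This gives second moment at most $C/(nL^2)$, and absolute value at most $r\kappa/(L\sqrt p)$ with probability at least $1-Cn^{-2}$. Adding the three terms proves the lemma.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm2}.}
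Part (i) follows from the proof of Theorem~\ref{thm1}(i), applied to each of the $\nu$ folds. That proof holds for every split.

(ii) By Theorem~\ref{thm1}(ii) and \eqref{folds}, the estimators at the leaves have order 1, with $\zeta=0$. Consider a node in step 3 whose children have order $u<r$. The matrix $M$ is nonrandom, $\|M-F_{1/h'}\|\le1/n$, and $\|nM^{-1}\|\le C_3:=2\nu C_0$. By Lemma~\ref{lem7}, the error at this node is
\[
nM^{-1}\big(S_{1/h'}/n+\zeta'\big)+\big\{nM^{-1}\rho'+M^{-1}(M-F_{1/h'})\Delta_1\big\}.
\]
Choose $\kappa'=\kappa/(4C_3)$. By \eqref{MZ} with a high moment, $|\alpha\ST S_{1/h'}|/n\le\kappa'/\sqrt p$ with probability at least $1-n^{-2}$. Also $\E(\alpha\ST S_{1/h'})^2\le Cn$. So the two summands above satisfy \eqref{order} with $u+1$ in place of $u$. By induction, the children of the root have order $r$.

Let $\beta^\circ$ be the result of step 5, and write $S=S_{a_*}$ and $F=F_{a_*}$ for the fold at the root. By Lemma~\ref{lem7},
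\begin{equation}\label{root}
\beta^\circ-\beta_0-\nu F_0^{-1}S
=(I-\tilde F^{-1}F)(\zeta_1+\rho_1)+(\tilde F^{-1}-\nu F_0^{-1})S+n\tilde F^{-1}(\zeta'+\rho').
\end{equation}
We have $\|\tilde F-F_0/\nu\|=o_p(n)$. Indeed, the sketch error is $o_p(n)$ by Lemma~\ref{lem6}. Replacing $\bar\beta$ by $\beta_0$ costs at most $C\|\sum\omega_iz_iz_i\ST\|=O_p(n\tau)$ by Lemma~\ref{lem4}. The rest is covered by \eqref{folds}. Therefore
\[
\|I-\tilde F^{-1}F\|=o_p(1),\qquad \|\tilde F^{-1}-\nu F_0^{-1}\|=o_p(1/n),\qquad \|n\tilde F^{-1}\|=O_p(1).
\]

The condition $p=o(n^{1-1/r})$ says that $\tau^r=o(n^{-1/2})$. So $\rho_1$ and $\rho'$ have norm $o_p(n^{-1/2})$. The matrix $\tilde F$ is independent of $(\zeta_1,S,\zeta')$. The second-moment matrices of these three vectors have norms $O(1/n)$, $O(n)$ and $o(1/n)$. By Chebyshev's inequality given $\tilde F$, the right side of \eqref{root} is $o_p(n^{-1/2})$ in every nonrandom direction.

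Each fold is at the root in exactly one of the $\nu$ runs, and the corresponding vectors $S$ sum to $S_0$. Hence $\tilde\beta-\beta_0-F_0^{-1}S_0$ is $o_p(n^{-1/2})$ in every nonrandom direction. Taking the direction of $F_0^{1/2}\alpha$ gives the expansion in (ii). Its leading term is $\sum c_ie_i$, with variance one, $\sum c_i^2\le C$ and $\max|c_i|\le C\tau\to0$. Lyapunov's theorem gives the normal limit.

(iii) We have shown that $\|\hat F-F_0\|=o_p(n)$. So $\alpha\ST\hat F^{-1}\alpha/\alpha\ST F_0^{-1}\alpha\to1$ in probability. Apply (ii) in the direction of $F_0^{-1/2}\alpha$ and use Slutsky's theorem. \qed

\subsection*{D\quad Proof of Theorem \ref{thm3}}
\begin{lemma}\label{lem8}
Let $z_1,\dots,z_n$ be independent, with $\E\exp\{(\alpha\ST z_i)^2/C_4\}\le2$ for all $\alpha$ and $i$. Then Assumption~\ref{A2} holds with probability at least $1-e^{-10p}$, for a constant $C_0$ that depends only on $C_4$.
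\end{lemma}
\begin{proof}
Let $\phi(x)=\min\{x^4,x^2/\tau^2\}$ and $x_i=\alpha\ST z_i$. From $e^t\le1+te^t$ we get, for small $c$,
\[
\E e^{c\tau^2\phi(x_i)}\le1+c\tau^2\E\big(x_i^4e^{cx_i^2}\big)\le e^{C\tau^2}.
\]
So $P(\sum\phi(x_i)>C'n)\le e^{-12p}$ for large $C'$. Take a union bound over a $1/2$-net of the sphere with at most $5^p$ points.

On $\mathbb R^n$ consider the norm
\[
|x|_*=\inf_{x=x'+x''}\big(n^{-1/4}\|x'\|_4+p^{-1/2}\|x''\|_2\big).
\]
Splitting the coordinates at $1/\tau$ shows that $\sum\phi(x_i)=O(n)$ implies $|x|_*=O(1)$. The converse follows from $\phi(x'+x'')\le16(x')^4+4(x'')^2/\tau^2$. The supremum of a seminorm over the sphere is at most twice its maximum over the net, which completes the proof.
\end{proof}

Let $\sH$ denote Shannon entropy and $\sh$ differential entropy. For a random vector $\Xi\in\mathbb R^d$ with conditional density $\pi(\cdot\mid R)$, put $\sJ(\Xi\mid R)=\E\|\nabla\log\pi(\Xi\mid R)\|^2$. Whenever $\sJ$ is used below, the conditional density is a Gaussian mixture. We use three classical facts.
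\begin{itemize}
\item[(a)] Convexity of Fisher information: $\sJ(\Xi\mid R)\le\sJ(\Xi\mid R,R')$.
\item[(b)] De Bruijn's identity (Stam, 1959): if $\E\|\Xi\|^2<\infty$ and $Z$ is standard normal and independent of $(\Xi,R)$, then $\frac{d}{dx}\sh(\Xi+xZ\mid R)=x\,\sJ(\Xi+xZ\mid R)$ for $x>0$.
\item[(c)] Hardy's inequality: $\int\varphi^2/\|x-x_0\|^2\,dx\le4(d-2)^{-2}\int\|\nabla\varphi\|^2\,dx$ for $d\ge3$. With $\varphi=\sqrt\pi$ and Markov's inequality, it shows that every function $\hat\Xi$ of $R$ satisfies
\[
P(\|\hat\Xi-\Xi\|^2\le t)\le t\,\sJ(\Xi\mid R)/(d-2)^2 .
\]
\end{itemize}

\begin{lemma}\label{lem9}
Let $d\ge3$ and $0<\sigma\le1/9$. Let $U$ be uniform on the $d\times d$ matrices of operator norm at most one. Let $\theta,\vartheta,Z$ be standard normal in $\mathbb R^d$, with all four independent. Put $W=U\theta+\vartheta+\sigma Z$. If $\mathcal M$ is a finitely valued randomized function of $(U,W)$, then
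\[
\sJ(\vartheta\mid\theta,\mathcal M)\le C\,\frac{d+\sH(\mathcal M)/d}{\sigma^2\log(1/\sigma)} .
\]
\end{lemma}
\begin{proof}
We bound the same Fisher information at a range of noise scales and integrate over the scales.

\emph{Step 1: a family of couplings.} Put $\lambda=1/(1+\sigma^2)$. Given $(U,W)$, the vector $\theta$ is normal with some mean $\bar\theta$ and covariance $\Sigma=(I+\lambda U\ST U)^{-1}\succeq I/2$. Given also $\theta$, the vector $\vartheta$ is $N(\lambda(W-U\theta),\lambda\sigma^2I)$.

Generate $(U,W,\mathcal M)$ first. Then draw $\theta_1\sim N(\bar\theta,\Sigma-I/4)$ and independent standard normal vectors $g_1,g,Z'$. For $t\in(0,1]$, set
\[
\theta=\theta_1+\tfrac12\big(\sqrt{1-t^2}\,g_1-tg\big),\qquad
\vartheta=\lambda(W-U\theta)+\sqrt\lambda\,\sigma Z' .
\]
For every $t$, the triple $(\mathcal M,\theta,\vartheta)$ has the original law. Let
\[
R_0=(\mathcal M,W,\theta_1,g_1),\qquad R=(R_0,U\theta_1,Ug_1).
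\]
These do not depend on $t$. The vector $\theta$ is a function of $(R,g)$. The vector $\vartheta$ is a function of $R$ plus $(\lambda t/2)(Ug+xZ')$, where $x=2\sigma/(t\sqrt\lambda)$. By (a) and scaling,
\[
\sJ(\vartheta\mid\theta,\mathcal M)\le\frac{x^2}{\lambda\sigma^2}\,\sJ(Ug+xZ'\mid R,g)
\qquad\text{for all }x\ge x_0:=2\sigma/\sqrt\lambda .
\]
Divide by $x$, integrate over $[x_0,1]$ and use (b). Since $\E\|Ug+Z'\|^2\le2d$,
\begin{align}
\lambda\sigma^2\log(1/x_0)\,\sJ(\vartheta\mid\theta,\mathcal M)
&\le\sh(Ug+Z'\mid R,g)-\sh(Ug+x_0Z'\mid R,g)\notag\\
&\le Cd-\sh(Ug\mid R,g).\label{db}
\end{align}

\emph{Step 2: the entropy left in $U$.} A matrix with independent $N(0,1/(16d))$ entries has expected operator norm at most $1/2$. It therefore lies in the unit ball with probability at least $1/2$. Its density is at most $(Cd)^{d^2/2}$. Comparing volumes gives $\sh(U)\ge-\frac{d^2}2\log d-Cd^2$.

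The mutual information between $U$ and $(W,\theta_1)$ equals
\[
\sh(W,\theta_1)-\sh(W\mid U)-\sh(\theta_1\mid U,W).
\]
This is at most $Cd$, because $(W,\theta_1)$ has second moment $O(d)$ and the two conditional laws are normal with covariance at least $I/4$. Hence $\sh(U\mid R_0)\ge\sh(U)-Cd-\sH(\mathcal M)$.

Choose an orthogonal matrix $(O_1,O_2)$ as a function of $R_0$, such that the two columns of $O_1$ span $\theta_1$ and $g_1$. Almost surely, knowing $R$ is the same as knowing $(R_0,UO_1)$. Each column of $UO_1$ lies in the unit ball, so its entropy is at most $\frac d2\log(2\pi e/d)$. By the chain rule,
\[
\sh(UO_2\mid R)=\sh(U\mid R_0)-\sh(UO_1\mid R_0)\ge-\frac{d(d-2)}2\log d-Cd^2-\sH(\mathcal M).
\]

For every orthonormal basis $x_1,\dots,x_{d-2}$ of $\mathbb R^{d-2}$, subadditivity gives $\sum_j\sh(UO_2x_j\mid R)\ge\sh(UO_2\mid R)$. The vector $g'=O_2\ST g$ is standard normal and independent of $(U,R)$, and $Ug-UO_2g'$ is a function of $(R,g)$. Averaging over a uniformly random basis gives
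\[
\sh(Ug\mid R,g)\ge\frac{\sh(UO_2\mid R)}{d-2}+d\,\E\log\|g'\|\ge-Cd-\frac{\sH(\mathcal M)}{d-2},
\]
because $\E\log\|g'\|\ge\frac12\log d-C$. Insert this in \eqref{db}, and use $\lambda\ge1/2$ and $x_0\le3\sigma\le\sqrt\sigma$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm3}.}
A probit response is the indicator that the corresponding Gaussian response is positive. A protocol for the probit model thus gives one for the linear model, and it suffices to treat the latter. We may assume $B\le n^3$, since otherwise the bound is trivial. We take $p=2d$. For odd $p$, add a column of independent signs with coefficient zero. The argument is then the same, with this column appended to $X_k$ in \eqref{sv}.

\emph{Step 1: a random instance.} Let $X_1,\dots,X_K$ be independent $m\times d$ matrices of independent random signs. Let $K'=\lfloor K/2\rfloor$. Let $U_1,\dots,U_{K'},\theta,\vartheta$ be independent, distributed as in Lemma~\ref{lem9}, and independent of the $X_k$. Client $k$ has design $(X_kU_k,\ X_k)$ if $k\le K'$, and $(X_k,\ 0)$ otherwise. Put
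\[
\beta_0=s\,(\theta\ST,\vartheta\ST)\ST,\qquad s^2=n^{-\epsilon/2}/p .
\]

By the singular value bound for sub-Gaussian matrices (Vershynin, 2018, Theorem 4.6.1), when $m\ge Cd$,
\begin{equation}\label{sv}
(m/2)I\preceq X_k\ST X_k\preceq2mI\qquad\text{for all }k
\end{equation}
with probability at least $1-2Ke^{-cm}$. For $\alpha=(\alpha_1,\alpha_2)$ we have $\|\alpha_1\|^2+\|U_k\alpha_1+\alpha_2\|^2\ge1/3$. Also $\|z_i\|^2\le p$. So \eqref{sv} implies Assumption~\ref{A1}. Lemma~\ref{lem8}, applied given the $U_k$, gives Assumption~\ref{A2} with probability at least $1-n^{-10}$. Given the design, each $\eta_i$ is centered normal with variance at most $n^{-\epsilon/2}$. Thus the instance belongs to $\mathcal P_n$ and satisfies \eqref{sv} with probability $1-O(n^{-10})$.

Replace every message longer than $n^4$ bits by a special symbol. This changes the output with probability $o(1)$. The new messages $\mathcal M_k$ can be written in prefix-free codes of expected total length at most $B+K+1$, where the expectation includes the random instance. So their entropies, given the $X_k$ and the public randomness, sum to at most $B+K+1$.

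\emph{Step 2: the information in the messages.} Condition on the public randomness and on matrices $X_k$ that satisfy \eqref{sv}. Put $\sigma^2=1/(2ms^2)\le n^{-\epsilon/2}$. For $k\le K'$, let $W_k=U_k\theta+\vartheta+\sigma Z_k$ with independent standard normal $Z_k$. The responses of client $k$ can be generated as $sX_kW_k$ plus independent normal noise with covariance $I-X_kX_k\ST/(2m)$. Hence $\mathcal M_k$ is a randomized function of $(U_k,W_k)$. The messages of the other clients are randomized functions of $\theta$. So $\hat\beta$ is a function of $\theta$, $\mathcal M_1,\dots,\mathcal M_{K'}$ and independent randomness.

Given $(\theta,\vartheta)$, the messages are independent, with probability functions $\pi_k(\cdot\mid\theta,\vartheta)$ that are smooth in $\vartheta$. The gradient of the log posterior density of $\vartheta$ is
\[
-\vartheta+\sum_{k\le K'}\nabla_\vartheta\log\pi_k(\mathcal M_k\mid\theta,\vartheta).
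\]
The summands are conditionally independent and centered, so all terms are orthogonal in $L^2$. By Lemma~\ref{lem9},
\[
\sJ(\vartheta\mid\theta,\mathcal M_1,\dots,\mathcal M_{K'})
\le\sum_{k\le K'}\sJ(\vartheta\mid\theta,\mathcal M_k)
\le\frac{Cms^2}{\epsilon L}\Big(Kd+\frac1d\sum_k\sH(\mathcal M_k)\Big).
\]
Apply (c) to the last $d$ coordinates of $\hat\beta/s$, with $t=\Lambda p/(ns^2)$. Since $n=Km$, the conditional probability that $\|\hat\beta-\beta_0\|^2\le\Lambda p/n$ is at most
\[
\frac{C\Lambda}{\epsilon L}\Big(1+\frac{\sum_k\sH(\mathcal M_k)}{Kp^2}\Big).
\]
Average over the conditioning and use the entropy bound from Step 1. Since the instance lies in $\mathcal P_n$ with probability $1-o(1)$, the infimum over $\mathcal P_n$ is at most this average plus $o(1)$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Alistarh, D., Grubic, D., Li, J., Tomioka, R. and Vojnovic, M. (2017). QSGD: Communication-efficient SGD via gradient quantization and encoding. \emph{NeurIPS}.

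Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. arXiv:1506.01900.

Bardenet, R., Doucet, A. and Holmes, C. (2017). On Markov chain Monte Carlo methods for tall data. \emph{J. Mach. Learn. Res.} 18.

Barnes, L. P., Han, Y. and \"Ozg\"ur, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. \emph{J. Mach. Learn. Res.} 21.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Duchi, J. C., Jordan, M. I., Wainwright, M. J. and Zhang, Y. (2014). Optimality guarantees for distributed statistical estimation. arXiv:1405.0782.

Dunagan, J. and Vempala, S. (2004). Optimal outlier removal in high-dimensional spaces. \emph{J. Comput. System Sci.} 68.

Fan, J., Guo, Y. and Wang, K. (2023). Communication-efficient accurate statistical estimation. \emph{J. Amer. Statist. Assoc.} 118.

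Huang, C. and Huo, X. (2019). A distributed one-step estimator. \emph{Math. Program.} 174, 41--76.

Huggins, J. H., Adams, R. P. and Broderick, T. (2017). PASS-GLM: Polynomial approximate sufficient statistics for scalable Bayesian GLM inference. \emph{NeurIPS}.

Johnson, R. and Zhang, T. (2013). Accelerating stochastic gradient descent using predictive variance reduction. \emph{NeurIPS}.

Jordan, M. I., Lee, J. D. and Yang, Y. (2019). Communication-efficient distributed statistical inference. \emph{J. Amer. Statist. Assoc.} 114.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv preprint.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Lin, N. and Xi, R. (2011). Aggregated estimating equation estimation. \emph{Stat. Interface} 4.

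Montagnani, L., Coolen, A. C. C. and Jonker, M. A. (2026). An accurate and single-communication federated inference algorithm. arXiv:2608.27063.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} 63.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Inform. Control} 2.

Sur, P. and Cand\`es, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{Proc. Natl. Acad. Sci.} 116.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.

Vempala, S. S., Wang, R. and Woodruff, D. P. (2020). The communication complexity of optimization. \emph{SODA}.

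Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Wang, F., Huang, D., Zhu, Y. and Wang, H. (2020). Efficient estimation for generalized linear models on a distributed system with nonrandomly distributed data. arXiv:2004.02414.

Wang, Y., Zhu, Z. and He, X. (2024). ReBoot: Distributed statistical learning via refitting bootstrap samples. arXiv:2207.09098.

Zhang, Y., Duchi, J. C. and Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. \emph{J. Mach. Learn. Res.} 14.

Zhou, P., Yu, Z., Ma, J., Tian, M. and Fan, Y. (2020). Communication-efficient distributed estimator for generalized linear models with a diverging number of covariates. arXiv:2001.06194.

Zukerman, Z., Hamoud, B. and Levy, K. Y. (2025). Beyond communication overhead: A multilevel Monte Carlo approach for mitigating compression bias in distributed learning. arXiv:2507.05508.
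\par\endgroup
\end{document}
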